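# A Centerpoint Theorem for Multi-query Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

A cutting-plane method can send many queries in one pass over the data. Meng and Mahoney asked how to place them so that faster progress is guaranteed. We answer this question when progress is measured by an arbitrary distribution of candidate solutions in $\mathbb R^n$. One query guarantees the removal of a $1/(n+1)$ fraction of the mass. We prove that, for $2\le N\le e^{\sqrt n}$, the best guarantee with $N$ queries is $n^{-1+o(1)}\log^2N$. More precisely, for $1/n\le\gamma\le1/\mathrm{polylog}(n)$, every weighted point set has a weak $(1-\gamma)$-net of size $\exp(n^{o(1)}\sqrt{\gamma n})$. No assumption is made on density, conditioning, or bit length. In the same range of $\gamma$, the method proves Lovett's conjecture on sparse low-rank real matrices up to a factor $n^{o(1)}$ in the exponent.

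## 1 Introduction

In their solver for robust regression on MapReduce, Meng & Mahoney (2013) observed that a pass with a hundred subgradient queries costs little more than a pass with one. Their queries helped in experiments, and they left open how to choose queries with a guaranteed benefit. This paper studies the geometric content of that question.

### 1.1 Multiple Queries and Weak Nets

Let $\nu$ be a probability measure on candidate solutions. After every query has been cut off, the remaining candidates lie in a convex set containing no query. The queries therefore guarantee the removal of mass $\gamma$ if they meet every convex set of measure at least $1-\gamma$. Such a set of points is a *weak $(1-\gamma)$-net*.

Let $\gamma^*(n,N)$ be the supremum of those $\gamma$ for which every finitely supported probability measure on $\mathbb R^n$ has a weak $(1-\gamma)$-net of $N$ points. The centerpoint theorem (Rado, 1946) says that $\gamma^*(n,1)=1/(n+1)$. We determine how $\gamma^*$ grows with $N$.

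### 1.2 Our Main Results

There is an absolute constant $C_0$ such that the following theorems hold for every $\alpha>0$, all $n\ge n_0(\alpha)$, and all $\gamma\in[1/n,(\log n)^{-C_0}]$.

**Theorem 1.** *Every finitely supported probability measure on $\mathbb R^n$ has a weak $(1-\gamma)$-net of size at most $\exp(n^\alpha\sqrt{\gamma n})$. Moreover, uniformly for $2\le N\le e^{\sqrt n}$,*
$$\frac{\log^2N}{n^{1+o(1)}}\le\gamma^*(n,N)\le O\Big(\frac{\log^2(nN)}n\Big).$$

Thus $\exp(n^{1/2+o(1)})$ queries suffice to remove a $1/\mathrm{polylog}(n)$ fraction of any distribution, and the exponent $1/2$ is optimal.

**Theorem 2.** *A real matrix of rank at most $n$, with at most a $\gamma$ fraction of nonzero entries, has an all-zero submatrix occupying at least an $\exp(-n^\alpha\sqrt{\gamma n})$ fraction of its rows and of its columns.*

We treat the points outside an unknown convex set as the outliers of a robust regression problem. The proof has three components.

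- **Locating outliers.** In a suitable piece of the measure, the directions in which outliers have high leverage have a short description.
- **Conditioning and sampling.** A mixture of such pieces makes the outliers harmless in all but about $\sqrt{\gamma n}$ directions.
- **Rounding the inliers.** About $\sqrt{\gamma n}$ sample points determine the geometry of the inliers in the remaining directions, however ill-conditioned it is.

### 1.3 Prior Related Work

Basu & Oertel (2017) develop cutting-plane methods from centerpoints of general measures. For the volume measure of a convex body, one query already removes a constant fraction (Grünbaum, 1960). Mustafa & Ray (2009) extend the centerpoint theorem to several points.

The general weak nets of Alon et al. (1992) have size $\exp(O(n\log n))$ in our regime. We know of no published guarantee for arbitrary measures exceeding $O((\log N)/n)$ in the range of Theorem 1. Matoušek (2002) showed that weak $1/50$-nets can require $e^{\Omega(\sqrt n)}$ points. Most other work fixes the dimension and lets the measure threshold tend to zero (Rubin, 2021; Bhore et al., 2026).

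Lovett (2016) conjectured Theorem 2 with a constant in place of $n^\alpha$, and for $\gamma$ up to a constant. Hunter et al. (2024) proved this under additional hypotheses on the entries. Theorem 2 allows arbitrary real entries.

We borrow several ideas:

- conditioning for a random number of steps is the pinning method (Montanari, 2008; Raghavendra & Tan, 2012);
- decompositions into few well-behaved pieces are in the spirit of Eldan (2020);
- Alman et al. (2026) combine radial normalization with Gaussian guesses to learn functions of halfspaces;
- our fourth-moment estimate resembles the spectral methods of Hopkins et al. (2016);
- our spectral condition on outliers resembles that of Bhatia et al. (2015);
- our leverage sampling uses the entropy method of Bourgain et al. (1989).

## 2 Background and Overview

Fix $\alpha\in(0,1/20)$, let $n$ be large, and put
$$K=n^\alpha,\qquad L=\log n,\qquad b=\sqrt{\gamma n},\qquad c=10^{-6}.$$
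The letter $C$ denotes absolute constants, which may change from line to line. Constants in $O(\cdot)$ may depend on $\alpha$, and $\tilde O(\cdot)$ also hides $L^C$. We write poly for $n^{O(1)}$, with an exponent that may depend on exponents fixed earlier. Such exponents are updated only $O(1)$ times.

We write $h(x)=h^Tx$, $|h|_S^2=h^TSh$, and $\mathbb E[f;F]=\mathbb E[f\mathbf 1_F]$. Projections are orthogonal unless stated otherwise. A measure is *generic* if it gives no mass to hyperplanes through the origin. A *channel* is a finite-valued random variable obtained from the sample point and independent randomness. Its *length* is one plus the logarithm of its number of values.

We use four standard facts.

**(F1)** (Tropp, 2012.) For matrices $A_i$ with dimensions at most $n^2$ and independent standard Gaussians $g_i$, with probability $1-n^{-2}$,
$$\Big\|\sum g_iA_i\Big\|^2\le CL\max\Big(\Big\|\sum A_iA_i^T\Big\|,\Big\|\sum A_i^TA_i\Big\|\Big).$$
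If $0\preceq M\preceq\Lambda I$ and $\mathbb EM\preceq I$, with $\Lambda\ge1$, the mean of at least $C\Lambda L/\epsilon^2$ independent copies of $M$ is within $\epsilon\le1$ of $\mathbb EM$ with the same probability.

**(F2)** (Haussler, 1995; Boucheron et al., 2005.) A family of sets of VC dimension $d$ has an $\eta$-cover of size $(C/\eta)^{O(d)}$ for symmetric difference, under any probability measure. With probability $0.99$, a sample of size $m$ has $O(d\log m)$ points in every member of measure at most $1/m$.

**(F3)** (Maurey; see Pisier, 1981.) The absolute convex hull of $M$ Euclidean unit vectors is covered by $(2M+1)^{\lceil\epsilon^{-2}\rceil}$ balls of radius $\epsilon$.

**(F4)** (Gibbs' variational inequality.) $\mathbb E_{\mu'}f\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^f$.

We also need the scatter matrix of robust statistics (Maronna, 1976).

**Lemma 1.** *If $w$ is a finite generic measure with bounded support and $\Lambda w(\mathbb R^n)>n$, there is $H\succ0$ with*
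$$H=\Lambda\int\frac{xx^T}{1+x^TH^{-1}x}\,dw.$$

*Proof.* By compactness, some $\delta>0$ satisfies $\inf_{|v|=1}\Lambda w(|v(x)|\ge\delta)>n$. Hence $-\log\det Q+\Lambda\int\log(1+x^TQx)\,dw$ attains its minimum over $Q\succ0$. Take $H=Q^{-1}$ at a minimizer. ∎

For a probability measure, take $\Lambda=2n$. The *normalization* of $x$ is $\hat x=s_0H^{-1/2}x$, where $s_0=(1+x^TH^{-1}x)^{-1/2}$. It satisfies $|\hat x|^2=1-s_0^2$ and $\mathbb E\hat x\hat x^T=I/(2n)$.

Both theorems come from the construction behind the following statement.

**Proposition 1.** *Let $x\in\mathbb R^n$ be a bounded random vector with generic law on a probability space $(\Omega,\nu)$. There is a random vector $y$, whose distribution depends only on $x,\nu,\gamma$, with the following property. For every event $A$ with $\nu(A)\ge1-\gamma$, with probability at least $e^{-K^7b}$,*
$$\nu(A\cap\{v(x)<0\})\ge e^{-K^7b}\quad\text{for every }v\ne0\text{ with }v(y)\le0.$$

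We generate $y$ by a procedure that does not see $A$. Objects it computes are called *known*. A step has *cost* $a$ if it succeeds with probability at least $e^{-a}$, given the success of earlier steps. For example, guessing a member of a known list costs the logarithm of its size.

## 3 Constructing a Deep Query Point

### 3.1 Stable Pieces

For $1\le\kappa\le n$, call a random vector $X$ *$\kappa$-stable* if $\Sigma=\mathbb EXX^T\preceq I$ and
$$\kappa\log\mathbb Ee^{X^TMX/\kappa}\le\operatorname{tr}\Sigma M+\|M\|_F^2$$
for all symmetric $M$ with $\|M\|\le1/2$. Stability is preserved by linear contractions and by increasing $\kappa$. Expanding at $M=0$ gives
$$\operatorname{Var}(X^TMX)\le2\kappa\|M\|_F^2,\qquad\mathbb Eh(X)^4\le3\kappa|h|^4.\tag1$$
For a projection $\Pi$ of rank $d$, the choice $M=\Pi/2$ gives
$$2\kappa\log\mathbb Ee^{|\Pi X|^2/(2\kappa)}\le2d.\tag2$$

**Lemma 2.** *(a) Let $X$ be bounded with second moment $\Sigma$. Let $S\succ0$ and $D=\log\det(I+S^{-1}\Sigma)$. There is a probability density, depending only on $X$ and bounded by $e^{D/\kappa}$, under which $(\Sigma_*+S)^{-1/2}X$ is $\kappa$-stable. Here $\Sigma_*$ is the new second moment, and $\log\det(I+S^{-1}\Sigma_*)\le D$.*

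*(b) Let $M\succeq0$ be a random matrix with $\operatorname{tr}M\le T$. There is a probability density, depending only on $M$ and bounded by $(T+1)^{T/\kappa}$, under which*
$$\kappa\log\mathbb E_*e^{f/\kappa}\le2(\mathbb E_*f+d)$$
*whenever $f=\operatorname{tr}\Pi M$ and $\Pi$ is a projection of rank $d$.*

*Proof.* (a) Put $m(Q)=\mathbb Ee^{-X^TQX/\kappa}$, and maximize
$$J(Q)=\kappa\log m(Q)+\big[\log\det(SQ)-\operatorname{tr}SQ+n\big]$$
over $Q\succ0$. Jensen's inequality gives $J((\Sigma+S)^{-1})\ge-D$. The bracket is nonpositive, so $m(Q)\ge e^{-D/\kappa}$ at the maximum. Use the density $e^{-X^TQX/\kappa}/m(Q)$.

Stationarity gives $Q^{-1}=\Sigma_*+S$. Nonnegativity of relative entropy gives $\kappa\log m(Q)\le-\operatorname{tr}\Sigma_*Q=\operatorname{tr}SQ-n$, whence $\log\det(SQ)\ge-D$. In coordinates where $Q=I$, the inequality $J(I-M)\le J(I)$ gives stability, because $-\log\det(I-M)\le\operatorname{tr}M+\|M\|_F^2$.

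(b) Maximize the coercive function $\kappa\log\mathbb Ee^{\operatorname{tr}H(M+I)/\kappa}-\operatorname{tr}e^H$ over symmetric $H$, and tilt accordingly. Stationarity gives $e^H=I+\mathbb E_*M$, so $0\preceq H\preceq\log(T+1)I$. This bounds the density. Now compare $H$ with $H+\Pi$. The Golden–Thompson inequality gives $\operatorname{tr}e^{H+\Pi}-\operatorname{tr}e^H\le(e-1)\operatorname{tr}\Pi e^H$. ∎

To *split* a measure, apply Lemma 2, subtract the largest permitted multiple of the resulting measure, and repeat. Stop when the remainder has relative mass below $n^{-10}$. If all densities used are at most $e^a$, this gives a channel of length $O(a+L)$. Its values other than the remainder are called *pieces*. Each has relative mass at least $n^{-10}e^{-a}$.

### 3.2 Locating Outliers in a Stable Piece

**Lemma 3.** *Let $X,Y\in\mathbb R^m$, $m\le n$, be independent and respectively $\kappa$-stable and $\kappa'$-stable. Then*
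$$\mathbb E\langle X,Y\rangle^4\le L^C(m^2+m\kappa\kappa').$$

*Proof.* We may assume $\kappa'\ge\max(\kappa,\sqrt m)$, by symmetry and by raising both parameters to $\sqrt m$ if both are smaller. Let $\Psi$ be $\mathbb EY^{\otimes4}$ minus the three pairings of $\mathbb EYY^T$ with itself. This tensor is symmetric. By (1), its norm as an operator on matrices is at most $4\kappa'$.

*Step 1.* Suppose that, after restriction to a subspace $W$ of dimension $d$, we have $\|\Psi(v,\cdot,\cdot,\cdot)\|_F\le\phi|v|$, where $\phi\ge\kappa'$. We claim that the projections onto $W$ satisfy
$$\mathbb E\langle X_W,Y_W\rangle^4\le L^C(d^2+d\kappa\phi).\tag3$$
Work inside $W$. If $d\le\kappa'$, then (1) gives the bound $3\kappa(d^2+2\kappa'd)$. So assume $d>\kappa'$.

Fix a unit vector $u$, and put $T=\mathbb E[u(Y)^2YY^T]$. Write $\Psi(u,v)$ for the matrix $\Psi(u,v,\cdot,\cdot)$. By the definition of $\Psi$ and (1),
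$$\|T\|\le3\kappa',\quad\|\Psi(u,u)-T\|\le3,\quad\|\Psi(u,v)\|_F\le\sqrt{2\kappa'}\,|v|_T+2|v|.$$
Let $\lambda\ge24$, and let $g,g'$ be independent standard Gaussian vectors. The series $(T+\lambda I)^{-1/2}\Psi(u,g)(T+\lambda I)^{-1/2}$ has variance parameter $O(\kappa'/\lambda)$. By (F1), with high probability,
$$\pm\Psi(u,g)\preceq C\sqrt{L\kappa'/\lambda}\,(T+\lambda I).$$
Also $\|\Psi(g,g')\|\le CL\phi$ with high probability. Indeed, (F1) in $g$ bounds this by $C\sqrt L$ times the norm of $\Psi(g',\cdot,\cdot,\cdot)$ as a $d\times d^2$ matrix. The latter is a series in $g'$ with variance parameters at most $\phi^2$ and $16\kappa'^2$.

Put $a^2=CL\phi/\lambda$ and $\hat T=a^{-2}\Psi(au+g,au+g')$. With probability $1-1/n$,
$$\pm(\hat T-T)\preceq(T+\lambda I)/2.$$
Let $V_\lambda$ be the span of the eigenvectors of $\hat T$ with eigenvalue above $2\lambda$. On this event, the form $T$ is at least $\lambda$ on unit vectors of $V_\lambda$, and at most $5\lambda$ on unit vectors of $V_\lambda^\perp$. By (1) and the tail bound from (2), every projection satisfies
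$$\operatorname{tr}\Pi T=\mathbb E[u(Y)^2|\Pi Y|^2]\le2\operatorname{rank}\Pi+C\kappa'L.$$
Hence $\dim V_\lambda\le C\kappa'L/\lambda$. Off the event, set $V_\lambda=0$ whenever this dimension bound fails.

Apply this with $u=X/|X|$ and independent noise for each $\lambda=24\cdot2^j\le72\kappa'$. Let $\Pi_\lambda$ project onto $\sum_{\lambda'\ge\lambda}V_{\lambda'}$. For each value of $X$, all scales succeed with probability at least $1/2$. When they do, decomposing $X$ along these nested subspaces gives
$$X^TTX\le CL\Big(|X|^2+\sum_\lambda\lambda|\Pi_\lambda X|^2\Big).$$
The left side does not depend on the noise, so it is at most twice the expectation of the right side over the noise.

Each observation $au+g$ carries at most $a^2/2$ nats of information about $X$. Thus $I(X;\Pi_\lambda)\le CL\phi/\lambda$. By (2) and (F4),
$$\mathbb E|\Pi_\lambda X|^2\le2\,\mathbb E\operatorname{rank}\Pi_\lambda+2\kappa I(X;\Pi_\lambda)\le CL\kappa\phi/\lambda.$$
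Finally, $\mathbb E_Y\langle X,Y\rangle^4=|X|^2X^TTX$. By (1) and (2), the event $|X|^2>CdL$ contributes at most $1$. This proves (3).

*Step 2.* Let $Y'$ be an independent copy of $Y$, and set
$$R=\max_{W\ne0}\frac{\mathbb E\langle Y_W,Y'_W\rangle^4}{\kappa'^2\dim W}.$$
Since $\dim W\le\kappa'^2$, every $W$ satisfies $\|\Psi|_W\|_F\le(\sqrt R+3)\kappa'\sqrt{\dim W}$. The quadratic form $v\mapsto\|\Psi|_W(v,\cdot,\cdot,\cdot)\|_F^2$ has trace $\|\Psi|_W\|_F^2$. So a subspace of at least half the dimension satisfies the hypothesis of Step 1 with $\phi=\sqrt2(\sqrt R+3)\kappa'$.

Iterating splits $W$ into $O(L)$ orthogonal blocks of this kind. The triangle inequality in $L^4$ extends (3) to every $W$. Taking $X=Y'$ gives $R\le L^C(1+\sqrt R)$. Thus $R\le L^C$, and (3) proves the lemma. ∎

**Lemma 4.** *Let $X$ be $\kappa$-stable, and put $\|h\|_4=(\mathbb Eh(X)^4)^{1/4}$. For $\rho\ge L^C$, the Euclidean unit ball has a $\rho$-net for $\|\cdot\|_4$ of size $\exp(L^C(1+\kappa/\rho^4))$.*

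*Proof.* Let $\mathcal H$ be a finite $\rho$-separated subset of the ball, and put $t=L^C(1+\kappa/\rho^4)$. Start with $W=\mathbb R^n$.

While $m=\dim W>t$, apply Lemma 2(a) to $h_W$, for $h$ uniform in $\mathcal H$. Use $S=2I/m$ and stability parameter $m/t$. The resulting density is at most $e^{t/2}$. The eigenvectors of the new second moment with eigenvalue above $2/m$ span a space $W'$ of dimension below $m/2$.

The vector $\frac12\sqrt m\,h_{W\ominus W'}$ is a contraction of the stable vector. Lemma 3 therefore gives
$$\mathbb E_*\|h_{W\ominus W'}\|_4^4\le L^C(1+\kappa/t).$$
With the constants in $t$ and $\rho$ large enough, an $e^{-t}$ fraction of $\mathcal H$ has $\|h_{W\ominus W'}\|_4\le\rho/(10L)$. Keep these elements and replace $W$ by $W'$.

After at most $1+\log_2n$ steps, $\dim W\le t$. The projections of the survivors onto $W$ are $1/n$-separated in Euclidean norm, since otherwise (1) would put two survivors within distance $\rho$. So there are $e^{O(tL)}$ survivors, and the original set also had size $e^{O(tL)}$. ∎

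**Lemma 5.** *There is $\theta=L^{-C}$ with the following property. Let $X$ have second moment $\Sigma$, let $S\succ0$, and suppose $(\Sigma+S)^{-1/2}X$ is $\kappa$-stable. For $\beta\in[n^{-2},2\theta]$, there is a list of at most $\exp(L^C\beta\kappa)$ subspaces, each of codimension at most $L^C\beta\kappa$. For every event $F$ of probability at most $\beta$, all $h$ in one of these subspaces satisfy*
$$\mathbb E[h(X)^2;F]\le c(|h|_\Sigma^2+|h|_S^2),\tag4$$
$$|h|_\Sigma\le5\sqrt n\,\mathbb E[|h(X)|;F^c]+2|h|_S,\tag5$$
$$|\mathbb E[h(X);F]|\le2c\,\mathbb E[|h(X)|;F^c]+2|h|_S.\tag6$$

*Proof.* Choose coordinates with $\Sigma+S=I$. We first obtain (4). Put $\delta=L^{-7}$, $\zeta=\delta^{2/3}$, and $\rho^4=\delta^2/\beta$. For $\theta$ small enough, Lemma 4 applies.

Start with $G=F$ and $\tau=0$. Let $V$ be the eigenspace of $\mathbb E[XX^T;G]$ for eigenvalues above $\tau^2$, and let $d=\dim V>0$. Put $f=|X_V|^2/d$. For Gaussian $h\in V$ with covariance $I_V/d$, the conditional variance of $h(X)$ is $f$. So some $h$ satisfies
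$$|h|\le2,\qquad\mathbb E[f;h(X)^2<\zeta f]\le2\sqrt\zeta.$$
Take $g$ in the doubled net with $\|g-h\|_4\le2\rho$. The event $D_g=\{g(X)^2>\delta/\beta\}$ has probability at most $4\beta/\delta$, and
$$\mathbb E[f;G\setminus D_g]\le2\sqrt\zeta+(2\delta+8\sqrt\beta\rho^2)/\zeta=12\delta^{1/3}.$$
Replacing $G$ by $G\setminus D_g$ and $\tau$ by $\tau+5\delta^{1/6}$ therefore at least halves $d$. After $O(L)$ steps, $d=0$ and $\tau=o(1)$.

The union $D$ of the events used has probability at most $\beta'=O(\beta L^8)$. It comes from a list of size $\exp(L^C(1+\beta\kappa))$. If $\mathbb E[XX^T;D]$ has $d'$ eigenvalues above $c/2$, then (2) and (F4) give
$$cd'/2\le2\beta'(d'+\kappa\log(1/\beta')).$$
So $d'\le L^C\beta\kappa$, and (4) holds on the complementary eigenspace. If this bound on $d'$ is below one, the list consists of the whole space. Otherwise the additive $1$ in the size bound is absorbed.

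If $|h|_S\le|h|/2$, then (4) gives $\mathbb E[h(X)^2;F^c]\ge|h|^2/2$. Hölder's inequality and (1) then give $|h|\le5\sqrt n\,\mathbb E[|h(X)|;F^c]$. This proves (5), even with $|h|$ on the left.

For (6), put $m_0=\mathbb E[X;F]$, so $|m_0|^2\le\beta$. Given $m_i$, let
$$G_i=F\cup\{|\langle m_i,X\rangle|>c2^{-i-1}\}.$$
Let $P_i$ be a subspace satisfying (4) for $G_i$. Let $m_{i+1}$ be the projection of $\mathbb E[\langle m_i,X\rangle X;G_i]$ onto $P_i$. Inductively, $|m_i|^2\le c^i\beta$ and $\Pr(G_i)\le5\beta/c^2$, so the first part applies after decreasing $\theta$. For $h\in P_i$,
$$h(m_i)=h^TSm_i+\mathbb E[\langle m_i,X\rangle h(X);G_i^c]+h(m_{i+1}).$$
Intersect $O(L)$ of the $P_i$, stopping once $|m_i|\le c/(5\sqrt n)$. Summing the identities and using the strong form of (5) gives (6). ∎

We choose $C_0$ so that $2\gamma\le\theta^3$.

### 3.3 Conditioning and Random Sampling

Let $\mu$ be a probability measure under which $x$ has been normalized. Algorithm 1 builds pieces whose second moments eventually cover all directions. It does not depend on $A$. Let $K^k$ be the least power of $K$ that is at least $b$, and let $J=O(1)$ bound the total number of rounds below.

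> **Algorithm 1** Conditioning by stable pieces.
>
> Set $S=n^{-1000J}I$. Perform $\lceil1/\alpha\rceil+1$ *sweeps*. A sweep starts with $X=x$ and all points active. It runs a *stage* for each $t=K^k,K^{k-1},\dots,1$.
>
> A stage starts with the active points forming one piece. It runs a *round* for each $\Lambda=K,K^2,\dots$, up to the first $\Lambda\ge4Kn/t$:
>
> 1. Split each active piece by Lemma 2(a), using $X$, $S$, and $\kappa=\max(1,n/(\Lambda t))$. Deactivate the remainders. The new pieces $z$ have $\mu$-masses $p_z$ and second moments $\Sigma_z$ of $X$.
> 2. Solve $S'=S+\Lambda\sum_zp_z\Sigma_z(\Sigma_z+S')^{-1}S'$ with $S\preceq S'\preceq S+\Lambda I$. In coordinates where $S'=I$, put $M_z=\Lambda\Sigma_z(\Sigma_z+I)^{-1}$.
> 3. Deactivate the pieces with $\operatorname{tr}M_z>Kn$. Set $S=n^{30}S'$.
>
> The stage ends by *quantizing*, in coordinates where $S'=I$. In each active piece, let $V_z$ be the eigenspace of $\Sigma_z$ for eigenvalues above $1$. Deactivate the points whose $X$ is farther than $n^6$ from $V_z$. Partition $V_z$ into cubes of diameter $1$. Replace $X$ by a fixed active value of $X$ from the same piece whose projection lies in the same cube.

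We always have $|X|\le1$, so step 2 is solvable by Brouwer's theorem. A quantized $X$ is a channel, with "inactive" as an extra value.

**Lemma 6.** *In stage $t$, the piece channels and the output of quantization have length $\tilde O(K^2t)$. Also $p_z\ge e^{-\tilde O(K^2t)}$ and $\operatorname{tr}M_z=\tilde O(K^2n)$. On active points,*
$$|h(x)-h(X)|\le|h|_S.\tag7$$
*At termination, $S\succeq I$.*

*Proof.* A piece surviving step 3 has at most $2Kn/\Lambda$ eigenvalues above $1$ relative to $S'$. The remainders encountered in its next splitting have second moments at most $n^{10}\Sigma_z$. Since $S$ has grown by $n^{30}$, every use of Lemma 2(a) in a round with parameter $\Lambda$ has $D=O(K^2nL/\Lambda)$. This also holds trivially when $\Lambda=K$. It gives the bounds on lengths and traces, and on the masses of pieces relative to the active mass.

At quantization, $\dim V_z\le t/2$, so $e^{O(tL)}$ cubes occur per piece. Quantization deactivates mass at most $n^{-11}$. The accumulated error is at most $3n^6|h|_{S'}$, which proves (7).

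Let $u$ count the eigenvalues of $S$ below $n^{16}$ at the start of a sweep. In each of its rounds,
$$\sum_zp_z\operatorname{tr}M_z=\operatorname{tr}(I-S'^{-1}S)\le u+n^{-10}.$$
So the sweep deactivates mass $m=O(u/(Kn)+n^{-10})=o(1)$. The second moment of $x$ on the survivors has at most $4nm$ eigenvalues below $1/(4n)$.

When $t=1$ we have $V_z=0$, so the survivors satisfy $|h(x)|\le2n^{-9}|h|_S$. The next value of $u$ is therefore at most $4nm=O(u/K+n^{-9})$. After all sweeps it is zero. ∎

For each round we define nested channels $z_0,\dots,z_k$, computed from $z$ and fresh randomness. Set $M_z=0$ outside the pieces. To obtain $z_i$, split every value of $z_{i-1}$ by Lemma 2(b), applied to $M_z$ with $\kappa_i=n/K^i$. Here $z_{-1}$ is constant. The channel $z_i$ has length $\tilde O(K^{i+2})$.

These channels and the quantized vectors are the *tests* of $\mu$. There are $O(1)$ of them.

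**Lemma 7.** *At cost $O(1)$, we can obtain a known probability measure $\mu\le e^{O(b)}\nu$ with $\mu(A^c)=O(\gamma)$ such that every test $Z$ of $\mu$ satisfies*
$$\operatorname{Var}\mu(A^c\mid Z)=O(\operatorname{length}(Z)\,\gamma/b).\tag8$$

*Proof.* Let $k_0=O(1)$ bound the number of tests. Start from $\nu$. At each step, normalize the current measure and select each of its tests $Z$ with probability $1/(k_0\operatorname{length}(Z))$, selecting none with the remaining probability. Condition on a random value of the selected test.

The measure of $A^c$ is a martingale in $[0,1]$ with total variance at most $\gamma$. The expected negative logarithm of the probability of the observed value is at most one per step. Stop at a uniformly random one of the first $\lceil b\rceil$ steps, and apply Markov's inequality. ∎

From now on, $x$ is normalized for this $\mu$. Normalization is a linear map followed by positive rescaling, so it preserves the conclusion of Proposition 1.

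**Lemma 8.** *At cost $\tilde O(K^5b)$, we can obtain a known subspace $P$ of codimension $r=\tilde O(K^5b)$, a known vector $y_0$, and a known probability measure $w$ with*
$$\mu/\mathrm{poly}\le w\le e^{\tilde O(K^3b)}\mu.$$
*For some measure $\omega\le2w$ supported on $A$, every $h\in P$ satisfies*
$$\mathbb E_w[h(x)^2;A^c]\le10c\,\mathbb E_wh(x)^2,\qquad\mathbb E_wh(x)^2\ge|h|^2/\mathrm{poly},\tag9$$
$$\Big|h(y_0)-\int h\,d\omega\Big|\le\frac14\int|h|\,d\omega,\qquad\int|h|\,d\omega\ge|h|/\mathrm{poly}.\tag{10}$$

*Proof.* Consider a round of stage $t$. In the first stage of a sweep, put $F=A^c$. In later stages, put $F=\{\mu(A^c\mid X)>\theta\}$. By Lemmas 6 and 7, in both cases
$$\beta:=\mu(F)=\tilde O(K^3t\gamma/b).$$
Call a piece *bad* if $\mu(F\mid z)>\theta$, and *good* otherwise. Splitting within a stage uses only $X$ and fresh randomness. So bad pieces have $\mu(A^c\mid z)>\theta^2$, and their total mass is $\tilde O(\gamma)$.

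*Bad pieces dominate few directions.* Let $\Pi$ project onto the eigenspace of $\sum_{\rm bad}p_zM_z$ for eigenvalues above $1/2$. Put $d=\operatorname{rank}\Pi$ and $f=\operatorname{tr}\Pi M_z$, so $\mathbb Ef\le d$. Let $F_{k+1}$ be the union of the bad pieces, and define
$$F_i=\{\mu(F_{i+1}\mid z_i)>a\},\qquad a=1/(20(k+1)).$$
On $F_i$ we have $\mu(A^c\mid z_i)\ge a^{k+1}\theta^2$. Thus (8) gives $\mu(F_i)=\tilde O(K^{i+2}\gamma/b)$. This bound also holds for $i=k+1$.

In a piece of $z_i$ where $F_{i+1}$ has probability $p$, Lemma 2(b) and (F4) give
$$\mathbb E[f;F_{i+1}\mid z_i]\le2p(\mathbb E[f\mid z_i]+d)+\kappa_ip\log(1/p).$$
Sum over the pieces outside $F_i$. Remainders and pieces with $p<n^{-10}$ contribute only $o(1)$ in addition, so
$$\mathbb E[f;F_{i+1}]\le\mathbb E[f;F_i]+4ad+10L\kappa_i\mu(F_{i+1})+o(1).$$
Also $\mathbb E[f;F_0]=\tilde O(K^4b)$, since $\gamma n/b=b$. Hence $d/2\le d/5+\tilde O(K^4b)$, and $d=\tilde O(K^4b)$.

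*Sampling.* Draw $\lceil C\Lambda L\rceil$ independent values of $z$. Guess which are bad, and keep the good pieces. Put $q_z=|h|_{\Sigma_z}$. In coordinates where $S'=I$, we have $S+\sum p_zM_z=I$ and $M_z\preceq\Lambda\Sigma_z$. So (F1) gives
$$|h|_{S'}^2\le4|h|_S^2+4\sum_{z\text{ kept}}q_z^2\tag{11}$$
on a subspace of codimension at most $d$. Such a subspace is known, as an eigenspace of a known matrix.

For each kept piece, guess a subspace from Lemma 5, together with a dyadic upper bound $\beta_z\ge n^{-2}$ on $\mu(F\mid z)$. No guess is needed when $L^C\beta_z\kappa<1$. It suffices to name the other pieces and the bad ones, at cost $O(L)$ each. By Markov's inequality, with constant probability the total cost and added codimension are
$$\tilde O(1+\beta\Lambda\kappa)=\tilde O(1+\beta K^2n/t)=\tilde O(K^5b).$$
Let $P$ be the intersection of the subspaces from all rounds.

*Combining the pieces.* For a kept piece, let $w_z=\mu(\cdot\mid z)$ and $y_z=\mathbb E[X\mid z]$. In a first stage, let $\omega_z$ be the restriction of $w_z$ to $A$. In a later stage, give $\omega_z$ density $\mathbf 1_{A\cap F^c}/\mu(A\mid X)$ relative to $w_z$. Then $\omega_z\le2w_z$. The distribution of $X$ under $\omega_z$ is its distribution under $w_z$ restricted to $F^c$.

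Write $e=|h|_S$ for the value at the start of the round. Equations (4)–(7) give, for $h\in P$,
$$\begin{aligned}
\mathbb E_{w_z}[h(x)^2;A^c]&\le4cq_z^2+3e^2,&\mathbb E_{w_z}h(x)^2&\ge q_z^2/2-e^2,\\
\Big|h(y_z)-\int h\,d\omega_z\Big|&\le2c\int|h|\,d\omega_z+4e,&q_z&\le5\sqrt n\int|h|\,d\omega_z+7\sqrt n\,e.
\end{aligned}\tag{12}$$
Number the rounds consecutively. Let $e_j$ be $|h|_S$ after round $j$, and let $Q_j$ be the sum of that round's $q_z$. By (11), $e_j\le n^{30}(e_{j-1}+Q_j)$. Therefore
$$e_j\le n^{30j}e_0+\sum_{i\le j}n^{30(j-i+1)}Q_i.\tag{13}$$
Here $e_0=n^{-500J}|h|$, while the last $e_j$ is at least $|h|$. Thus $\sum_iQ_i\ge n^{-31J}|h|$.

Sum $w_z$, $\omega_z$, and $y_z$ with weight $n^{-100j}$ in round $j$. Each round has at most $n^2$ samples. By (13), the weighted sums of $e^2$ and of $ne$ are $o(1)$ times the weighted sums of $q_z^2$ and of $q_z$, respectively. So (12) implies (9) and (10). Add $n^{-200J}\mu$ to $w$, which is negligible in (9), and divide all three sums by the mass of $w$. The upper bound on $w$ follows from Lemma 6. ∎

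### 3.4 Rounding the Inliers

Outside $P$, the set $A$ may be arbitrarily thin. We next recover its scale at a cost independent of that thinness. We may assume $r\ge1$.

**Lemma 9.** *Let $\xi$ be a known bounded random vector, and $P$ a known subspace of codimension $r$. Suppose that, for $h\in P$,*
$$h(\xi)^2\le\mathrm{poly}\cdot\mathbb Eh(\xi)^2,\qquad\mathbb E[h(\xi)^2;A'^c]\le20c\,\mathbb Eh(\xi)^2.$$
*For any $\eta=1/\mathrm{poly}$, at cost $\tilde O(Kr)$ we can obtain a known matrix $G$ with $0\preceq G\preceq\mathrm{poly}\cdot\mathbb E[\xi\xi^T;A']$. On all but measure $\eta$ of $A'$, it satisfies $|v(\xi)|\le|v|_G$ for every $v$.*

*Proof.* Draw a sample of size $M=\mathrm{poly}$, much larger than $n/\eta$. For a subset $Y$, write $\|v\|_Y^2=\sum_{\xi\in Y}v(\xi)^2$. Call a subset *light* if it carries at most a $10^{-4}$ fraction of the sample's sum of $h(\xi)^2$, for every $h\in P$. By (F1), the sample points outside $A'$ are light with high probability.

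*Claim.* If $Y$ has light complement, there is $Z\subseteq Y$ of size $\tilde O(Kr)$ such that
$$\|v\|_Y\le\mathrm{poly}\cdot\|v\|_{(Y\setminus D)\cup Z}\quad\text{for all }v\text{ and all light }D.\tag{14}$$

Regard functionals as vectors in $\ell_2(Y)$. Let $\Pi$ project onto the complement of $P$ within the space of functionals. Put $\ell(T)=\sum_{\xi\in T}\|\Pi e_\xi\|^2$, so that $\ell(Y)\le r$.

Suppose $T\subseteq Y$ lies in the union of two light sets. Let $u$ be a functional with $\|u\|_Y\le1$ and $\|u\|_{Y\setminus T}\le0.01$. By Cauchy–Schwarz, its component in $P$ has norm at most $0.03$. So $u$ is within $0.04$ of
$$\Pi(u\mathbf 1_T)\in\sqrt{\ell(T)}\,\operatorname{absconv}\{\Pi e_\xi/\|\Pi e_\xi\|\}.\tag{15}$$

Put $\tau_j=M^{-2j}$, $T_j(v)=\{\xi\in Y:|v(\xi)|>\tau_j\}$, and $j_0=\lceil1/\alpha\rceil+1$. It suffices to consider unit $v$ with $\|v\|_{Y\setminus D}\le\tau_{j_0+1}$ for some light $D$. Then $T_j(v)$ is light for $j\le j_0+1$, and (15) gives $\ell(T_1(v))\ge1/2$. Hence there are $j\le j_0$ and a dyadic $q\ge1/2$ with
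$$\ell(T_j(v))\ge q,\qquad\ell(T_{j+1}(v))\le2Kq.$$

Fix a class $(j,q)$, a subset of it of diameter $\Delta\ge\tau_j/2$, and an element $v_0$ of that subset. For any other element $v$, (15) applies to $(v-v_0)/\Delta$ with $T=T_{j+1}(v)\cup T_{j+1}(v_0)$. By (F3), the subset splits into $e^{O(KqL)}$ parts of diameter at most $\Delta/2$. Repeating, the whole class splits into $e^{O(KqL^2)}$ parts of diameter at most $\tau_j/2$.

Include each $\xi\in Y$ in $Z$ independently with probability $\min(1,aKL^2\ell(\{\xi\}))$, where $a=O(1)$ is large. For a representative $v$ of a part, $Z$ misses $T_j(v)$ with probability at most $e^{-aKL^2q}$. A union bound gives a set $Z$ of the required size that meets all these sets. Every member of every part then has magnitude at least $\tau_j/2$ somewhere on $Z$. This proves (14).

Now let $Y$ consist of the sample points in $A'$, and guess $Z$. Choose any $Y'\supseteq Z$ with light complement for which (14) holds with this $Z$. Applying (14) in both directions shows that $\|\cdot\|_Y$ and $\|\cdot\|_{Y'}$ agree within a factor poly. Let $|\cdot|_G$ be $\|\cdot\|_{Y'}$ multiplied by that factor.

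The upper bound on $G$ follows from Markov's inequality for the trace of the whitened sample second moment. For the last assertion, add a fresh sample point, replacing it by zero if it is outside $A'$. By exchangeability, its expected leverage is at most $n/(M+1)$. If its leverage is at most $1/2$, then $|v(\xi)|\le\|v\|_Y$ for all $v$. Markov's inequality finishes the proof. ∎

**Lemma 10.** *For any sufficiently small $\eta=1/\mathrm{poly}$, at cost $\tilde O(Kr)$ we can obtain a known invertible matrix $T$ and a known function $0<s\le1$ such that $\xi=sTx$ satisfies*
$$|\xi|\le1,\qquad w(A\cap\{s<1\})\le\eta,\qquad\mathbb E_w[\xi\xi^T;A]\succeq I/\mathrm{poly}.$$

*Proof.* We maintain the first two properties and a bound $d$ on the number of eigenvalues of $\mathbb E_w[\xi\xi^T;A]$ below a specified $1/\mathrm{poly}$. By (9), we can start with $\xi=x$ and $d=r$. We show how to replace $d$ by $\lfloor d/K\rfloor$. After $O(1)$ repetitions, $d=0$.

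Choose a uniformly random subspace $U$ of codimension $d$. With constant probability, its unit vectors are at distance at least $n^{-3}$ from the bottom $d$-dimensional eigenspace. Then $\mathbb E_w[v(\xi)^2;A]\ge\lambda|v|^2$ on $U$, with $\lambda=1/\mathrm{poly}$. Fix $\eta'=\min(\lambda,\eta,w(A)^{-})/n$, where $w(A)^{-}=1/\mathrm{poly}$ is the lower bound on $w(A)$ implied by Lemma 8.

Apply Lemma 1 to $\xi$ under $w|_A$, with $\Lambda=n/\eta'$. This gives an unknown matrix $H$. Taking traces shows that
$$A_1=A\cap\{\xi^TH^{-1}\xi\le1\}$$
omits at most $2\eta'$ of $A$.

Apply Lemma 9 to $A_1$, with error $\eta'$, to obtain $G_1\preceq\mathrm{poly}\cdot H$. Let $A_2\subseteq A_1$ be the set where its pointwise conclusion holds. Apply the lemma again to $A_2$, obtaining $G_2$. Both applications are justified by (9), with $P$ transported by $T$. Indeed, $s\le1$, and only measure $O(\eta)$ of $A$ has been rescaled or omitted.

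The pointwise conclusion for $G_2$ gives $|v|_{G_2}^2\ge\lambda|v|^2/2$ on $U$. Let $R$ be the $G_2$-orthogonal complement of $U$. It is known and has dimension $d$. Let $\rho$ be the evaluation map $v\mapsto v(\xi)$ on $R$. An inner product on $R$ identifies $\rho$ with a vector.

First use the inner product $H|_R$. Let $\pi$ be the probability measure with density
$$\frac\Lambda d\cdot\frac{|\rho|^2\mathbf 1_A}{1+\xi^TH^{-1}\xi}\le\Lambda$$
relative to $w$. Then $\mathbb E_\pi[\rho\rho^T/|\rho|^2]=I/d$ and $\pi(|\rho|<\delta)\le\Lambda\delta^2$. At cost $m\log\Lambda$, a sample of size $m$ from $w$ may be treated as a sample from $\pi$. Take $m=\lceil CKdL\rceil$ and $\delta=1/(n^2\Lambda)$. By (F1), with high probability,
$$|\rho_i|\ge\delta\ \text{ for all }i,\qquad\frac1m\sum_i\frac{\rho_i\rho_i^T}{|\rho_i|^2}\succeq\frac I{2d}.\tag{16}$$

Choose a known inner product on $R$ that satisfies (16) and dominates $G_1|_R/\mathrm{poly}$. One exists, since $H|_R$ qualifies. From here on we use this inner product. Define
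$$\xi^+=(\xi_U,\rho)/\mathrm{poly},\qquad\xi'=\xi^+/\max(1,|\xi^+|),$$
with the divisor chosen so that $|\xi^+|\le1$ on $A_2$. This updates $T$ and $s$, and rescales at most $3\eta'$ more of $A$.

Suppose $\mathbb E_w[\xi'\xi'^T;A]$ has $d'\ge1$ eigenvalues below $\tau^2$. We choose $\tau=1/\mathrm{poly}$ last, and the factors below do not depend on it. Write a unit functional in that eigenspace as $v=v_U+v_R$ along $U\oplus R$. There is no clipping on $A_2$, so Lemma 9 gives $|v|_{G_2}\le\mathrm{poly}\cdot\tau$. By $G_2$-orthogonality, $|v_U|\le\mathrm{poly}\cdot\tau$.

The components $v_R$ therefore form a $d'$-dimensional space $N\subseteq R$. Since $\max(1,|\xi^+|)\le\mathrm{poly}\cdot(|\rho|+\delta)$, we have
$$\mathbb E_\pi\frac{|\rho_N|^2}{(|\rho|+\delta)^2}\le\mathrm{poly}\cdot\tau^2\le n^{-50}$$
for suitable $\tau$. On the other hand, (16) shows that at least $md'/(4d)$ sample points satisfy $|\rho_N|\ge(|\rho|+\delta)/(4\sqrt n)$.

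Take independent standard Gaussians $g\in N$ and $g'\in R$, and consider the region
$$\{\rho:|g(\rho)|>n^{-10}(|g'(\rho)|+\delta)\}.$$
Its expected $\pi$-measure is $O(n^{-10})$. It contains all those sample points with probability $1-o(1)$. Some choice thus contains them all and has measure at most $1/m$.

Regions of this form make up a family of VC dimension $O(d)$ that does not depend on the chosen inner product. By (F2), $md'/(4d)\le CdL$. Hence $d'\le d/K$, provided the constant in $m$ is large enough. ∎

### 3.5 The Query Point

*Proof of Proposition 1.* Apply Lemmas 7, 8, and 10, and write $\mathbb E_w[\xi\xi^T;A]\succeq\lambda I$. Let $\omega'$ be the restriction of $\omega$ to $\{s=1\}$. Put $z_1=\sigma\,\mathbb E_w[sx;A]$. If $\eta$ and $\sigma$ are sufficiently small inverse polynomials, (10) gives
$$\Big|h(y_0-z_1)-\int h\,d\omega'\Big|\le\int|h|\,d\omega'\qquad(h\in P).$$
By the Hahn–Banach theorem, some function $0\le a\le2$ satisfies
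$$z:=z_1+\int ax\,d\omega'\in y_0+P^\perp.$$
Also $|Tz|\le5$. The affine space $y_0+P^\perp$ is known and has dimension $r$. At cost $O(rL)$, guess a grid point $y$ in it with $|T(y-z)|\le\sigma\lambda/4$.

Suppose $v(y)\le0$, and scale $v$ so that $v=T^Tu$ with $|u|=1$. Put $p=w(A\cap\{v(x)<0\})$. Since $|\xi|\le1$,
$$\sigma\lambda/4\ge v(z)\ge\sigma\,\mathbb E_w[|u(\xi)|;A]-6p\ge\sigma\lambda-6p.$$
Thus $p\ge1/\mathrm{poly}$. Finally, $w\le e^{\tilde O(K^3b)}\nu$, and the total cost is $\tilde O(K^6b)$. ∎

## 4 Proofs of the Main Results

### 4.1 Constructing the Net

First let $\nu$ have a density and bounded support. Apply Proposition 1 to $(x,1)\in\mathbb R^{n+1}$ with parameter $2\gamma$. On success the last coordinate of $y$ is positive, and we divide by it. This gives a random point of $\mathbb R^n$ and a number $\delta=e^{-O(K^7b)}$ with the following property. For each $A$ of measure at least $1-2\gamma$, with probability at least $\delta$ the point is *deep in $A$*: every closed halfspace containing it meets $A$ in measure at least $\delta$.

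By (F2), fix an $\eta$-cover of the halfspaces, with $\eta=\delta\gamma/8$. Let $\mathcal A$ consist of the sets of measure at least $1-2\gamma$ obtained by deleting at most $4/\delta$ members of this cover from $\mathbb R^n$. Then $\log|\mathcal A|=O(n\delta^{-1}\log(1/\eta))$. A union bound gives a set $Y$ of $\lceil\delta^{-1}(1+\log|\mathcal A|)\rceil=e^{O(K^7b)}$ points containing a deep point for each member of $\mathcal A$.

Suppose a compact convex set $Q$ of measure at least $1-\gamma$ misses $Y$. Start with $A_0=\mathbb R^n$. Given $A_i\in\mathcal A$, take a point of $Y$ deep in $A_i$, and a closed halfspace containing it and disjoint from $Q$. Delete the member of the cover nearest to that halfspace to obtain $A_{i+1}$.

Each step removes at least $\delta/2$ from $A_i$ and at most $\eta$ from $Q$. The process therefore stays in $\mathcal A$ for $\lfloor4/\delta\rfloor$ steps and removes more than the total mass. This contradiction shows that $Y$ meets every such $Q$.

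For finitely supported $\nu$, convolve with the uniform measure on a ball of radius $\sigma\to0$. The resulting nets come within distance $\sigma$ of the convex hull of every subset of the support with mass at least $1-\gamma$. Discard distant points and pass to a convergent subsequence. Replacing $\alpha$ by $\alpha/8$ proves the size bound in Theorem 1.

The lower bound on $\gamma^*$ follows by taking $\gamma=n^{-1-2\alpha}\log^2N$. If this is below $1/n$, use the centerpoint theorem instead.

### 4.2 A Matching Example

Give $\{0,1\}^n$ independent coordinates with mean $p=2\log(nN)/n$. Consider any $N$ queries, ignoring those outside $[0,1]^n$.

For each query $y$ with at most $n/2$ nonzero coordinates, impose $\sum_{i:y_i=0}x_i\ge1$. These constraints exclude those queries and remove mass at most $N(1-p)^{n/2}\le1/n$.

Greedily choose at most $1+\log_2N$ coordinates meeting the supports of all other queries, and require these coordinates to vanish. The resulting convex subset of $[0,1]^n$ contains no query. Its measure is at least $1-1/n-p(1+\log_2N)$. This completes Theorem 1. ∎

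### 4.3 Sparse Low-rank Matrices

Write the entries of the matrix as $h_j(x_i)$, with $h_j,x_i\in\mathbb R^n$. Let $i$ be uniform, and let $x$ be $x_i$ plus uniform noise in a ball of radius $\sigma$. At least half of the columns $h$ have $\nu(A)\ge1-2\gamma$ for $A=\{h(x_i)=0\}$.

Run the procedure through Lemma 10, and suppose it succeeds for such a column. Undoing the normalization gives $s\,s_0\,h(x)=u(\xi)$ for some vector $u$. On $A$ we have $|u(\xi)|\le\sigma|h|$, so Lemma 10 gives $|u|\le\mathrm{poly}\cdot\sigma|h|$. On the known event
$$Z=\{s=1,\ s_0\ge1/2\},$$
it follows that $|h(x_i)|\le\mathrm{poly}\cdot\sigma|h|$. The factor poly does not depend on $\sigma$. For $\sigma$ small enough, $h$ therefore vanishes on every row occurring in $Z$.

Since $\mathbb E_\mu s_0^2=1/2$, we have $\mu(s_0\ge1/2)\ge1/3$. Also $\mu(A^c)=o(1)$ and $\mu\le\mathrm{poly}\cdot w$. Choosing $\eta$ small gives $\mu(Z)\ge1/4$. So these rows form an $e^{-O(b)}$ fraction of all rows.

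By averaging, some outcome of the procedure succeeds for an $e^{-O(K^7b)}$ fraction of the columns. Replacing $\alpha$ by $\alpha/8$ proves Theorem 2. ∎

## 5 Conclusion

For arbitrary distributions of candidates, the mass that $N$ simultaneous cuts are guaranteed to remove grows like $\log^2N/n$, up to a factor $n^{o(1)}$, throughout $2\le N\le e^{\sqrt n}$. The construction is existential, and we make no claim about its running time. It requires $\gamma\le1/\mathrm{polylog}(n)$, because the outliers must be a small minority. Our argument does not give weak $\epsilon$-nets of size $\exp(n^{1/2+o(1)})$ for fixed $\epsilon$, nor does it remove the factor $n^{o(1)}$ from Theorem 2.
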